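# Price dynamics on a risk-averse market with a flow of private information

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Meyer and Fournier study a repeated exchange game between an informed trader and a risk-averse market maker. When all private information arrives at the opening, their limit price is a continuous martingale of maximal variation (CMMV) under an equivalent measure. We study the reduced equilibria of the same game when the trader learns a square-integrable liquidation value along an arbitrary filtration. Marginal utilities are bounded and bounded away from zero.

Suppose that the market maker minimizes her worst-case expected loss. She does so in equilibrium if there is only an initial shock, or if both players are risk-neutral. We prove that prices then converge to a unique limit, which is a Brownian martingale under an equivalent measure. As information and preferences vary, the limits are exactly the square-integrable Brownian martingales that cannot be manipulated by additional orders. Their volatility is a submartingale, and the CMMV are those with constant expected volatility.

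The worst-case criterion cannot be dropped. If a risk-neutral trader learns a bounded nonconstant value at an interior date and the market maker is strictly risk-averse, every reduced Nash equilibrium of a long game offers an arbitrage, and its expected profit does not vanish.

## 1. Introduction

Which price dynamics can result from the strategic use of private information? De Meyer and Moussa Saley [DS03] showed that a Brownian motion appears in the price when an informed player randomizes to protect his advantage. De Meyer [D10] proved that, for risk-neutral players and every natural trading mechanism, the limit price is a CMMV. These processes are now also called Bass martingales [BBHK20].

De Meyer and Fournier [DF17] introduced a risk-averse market maker and reached two conclusions. Equilibrium prices admit an equivalent martingale measure, although no arbitrageur enforces this. Under that measure, the limit price is again a CMMV. On this basis they propose the CMMV class for financial modelling.

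These three papers describe the aftermath of one information shock, received before the first trade. An institution, however, keeps learning while it trades. To justify a class of models, one needs to know which dynamics arise from arbitrary flows of information.

Gradual learning has been studied in Kyle's model. Back and Pedersen [BP98] treat Gaussian signals. Campi, Çetin and Danilova [CCD11] treat time-changed diffusions, and their equilibrium requires the signal to be a function of a Gaussian process. In both papers the market makers are risk-neutral and the signal stays ahead of the price. Risk-averse market makers appear in [CD16] and [BCEL20], with an insider who knows the value from the start. The relevance of causal optimal transport [L18, ABZ20] to informed trading is pointed out in [CENV22] and [ENV26].

In this paper the flow of information is arbitrary. It need not be Markovian or continuous, and it may arrive at hidden random dates. We determine when the first conclusion of [DF17] survives, and which class then replaces the CMMV.

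## 2. The content of this paper

With one initial shock, the informed player faces no risk against a pure price rule. He maximizes his gain state by state, and so he also maximizes the market maker's loss. The reduced equilibria of [DF17] are therefore the saddle points of a zero-sum game. We call such saddle points *prudent equilibria*.

With a flow of information, prudent equilibria and Nash equilibria against a risk-neutral trader are different objects. The former always lead to a martingale in the limit. The latter can lead to arbitrage.

We now define the class of limits. Let $\mathcal W$ be the space of continuous paths on $[0,1]$ starting from $0$, with coordinate process $B$, filtration $(\mathcal B_t)$ and Wiener measure $\lambda$. The path $B$ represents cumulative orders. A *price rule* is a continuous square-integrable martingale on this space:
$$\Pi_t(B)=\Pi_0+\int_0^t\sigma_s\,dB_s .$$
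It is a *CMMV* if $\Pi_t=f(B_t,t)$ with $f$ nondecreasing in its first variable.

**Definition.** Let $B$ be a Brownian motion of some filtration satisfying the usual conditions. A *trading program* is an adapted, absolutely continuous process $h$ with $h_0=0$, whose total variation is square integrable, and such that the law of $B+h$ has a density in $L^2(\lambda)$. A price rule is *manipulation-free* if, for every trading program on every such space,
$$E\int_0^1\big(\Pi_t(B+h)-\Pi_t(B)\big)\,dh_t\ \ge\ 0. \tag{1}$$

Thus nobody can profit, on average, from the price impact of his own orders. For round trips, (1) is the absence of price manipulation in the sense of Huberman and Stanzl [HS04], a standard requirement in optimal execution.

Put $X=\int_0^1\Pi_t\,dB_t$. Annex 10.1 shows that both terms in (1) are integrable, with
$$E\int_0^1\Pi_t(B+h)\,dh_t=E[X(B+h)],\qquad E\int_0^1\Pi_t(B)\,dh_t=E[\Pi_1(B)h_1]. \tag{2}$$
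Every CMMV is manipulation-free. Indeed, write $\Pi_1=\Psi'(B_1)$ with $\Psi$ convex. Then $X=\Psi(B_1)-E\Psi(B_1)$, and the left side of (1) equals $E[\Psi(B_1+h_1)-\Psi(B_1)-\Psi'(B_1)h_1]$.

## 3. Description of the model

Nature draws $\theta$ from a Borel probability $\mu$ on a Polish space $\Theta$. Player 1 learns about $\theta$ through a filtration $(\mathcal F_t)_{t\in[0,1]}$ of Borel sets. The liquidation value is $L=L(\theta)$.

In period $q\in\{1,\dots,n\}$, player 1 knows $\mathcal F_{(q-1)/n}$ and chooses $u_q\in\{-1,1\}$. Simultaneously player 2, who only observes past moves, posts a price $p_q$. The gain of player 1 is
$$G=\frac1{\sqrt n}\sum_{q=1}^n u_q(L-p_q).$$
Player 1 maximizes $g_1=E[U(G)]$ and player 2 minimizes $g_2=E[H(G)]$. We assume throughout:

**A1.** $L\in L^2(\mu)$, and $L$ is measurable with respect to $\sigma(\bigcup_{t<1}\mathcal F_t)$.

**A2.** $U$ and $H$ are $C^1$, with $0<\epsilon\le U',H'\le K$. The functions $H$ and $\Lambda=H\circ U^{-1}$ are convex.

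We set $\kappa=K/\epsilon$. The convexity of $\Lambda$ is automatic if player 1 is risk-neutral or risk-averse. The model of [DF17] has $U(x)=x$ and an $\mathcal F_0$-measurable $L$.

As in [DF17], we work in the *reduced game*: player 1 does not react to prices and player 2 does not randomize. The word equilibrium always refers to this game. Section 5 of [DF17] explains, by Jensen's inequality, why reduced equilibria remain equilibria when these restrictions are lifted.

We identify $(u_1,\dots,u_n)$ with the piecewise affine path $B$ given by $B_{q/n}=n^{-1/2}\sum_{k\le q}u_k$. Let $\Omega_n\subset\mathcal W$ be the set of these paths, and $\lambda_n$ the uniform law on it.

A strategy of player 1 is a law $P$ on $\Theta\times\Omega_n$ with first marginal $\mu$, such that the conditional law of $(u_1,\dots,u_q)$ given $\theta$ is $\mathcal F_{(q-1)/n}$-measurable for every $q$.

A strategy of player 2 is a family $p_q(u_1,\dots,u_{q-1})$. By [DF17, §6.1], the map $p\mapsto X=n^{-1/2}\sum_q u_qp_q$ is a bijection onto the functions on $\Omega_n$ with $E_{\lambda_n}X=0$. Its inverse is
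$$p_q=\sqrt n\,E_{\lambda_n}[u_qX\mid u_1,\dots,u_{q-1}]. \tag{3}$$
Thus $G=LB_1-X$. To a pair $(P,X)$ we associate the *risk-neutral measure*
$$Q=\frac{H'(G)}{E_P[H'(G)]}\cdot P,\qquad\text{so that}\qquad \frac1\kappa\le\frac{dQ}{dP}\le\kappa .$$

A *prudent equilibrium* is a saddle point of $g_2$, that is, an equilibrium for $U=H$. Equilibria and prudent equilibria coincide in two cases:

- $\Lambda$ is affine, for instance when both players are risk-neutral.
- $L$ is $\mathcal F_0$-measurable. Then, whatever $U$ is, $P$ is a best reply exactly when $B$ almost surely maximizes $LB_1-X$.

## 4. Results and structure of the paper

Let $Z^n\in C[0,1]$ be the piecewise affine price process with $Z^n_{(q-1)/n}=p_q$ and $Z^n_1=p_n$.

**Theorem 1.** *There is a manipulation-free price rule $\Pi$, depending only on $\mu$, $(\mathcal F_t)$, $L$ and $H$, with the following property. For every sequence $(P_n,X_n)$ of prudent equilibria:*

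1. *The law of $(L,B,Z^n)$ under $Q_n$ converges to the law of $(\Pi_1,B,\Pi)$ under $\lambda$.*
2. *Its law under $P_n$ converges to the law of $(\Pi_1,B,\Pi)$ under the equivalent measure $\rho\lambda$, where $\rho$ is proportional to $1/H'\big(\Pi_1B_1-\int_0^1\Pi_t\,dB_t\big)$.*

*Convergence is weak convergence for the uniform topology on paths.*

In particular, the limit price is continuous and ends at $L$, even when information arrives by jumps. The next theorem shows that (1) is the only restriction.

**Theorem 2.** *Every manipulation-free price rule is the limit in Theorem 1 for some data satisfying A1, with two risk-neutral players.*

**Theorem 3.** *Let $\Pi=\Pi_0+\int\sigma\,dB$ be a price rule.*

1. *If $\Pi$ is manipulation-free, then $\sigma$ is a nonnegative submartingale outside a null set of dates.*
2. *If $\Pi$ is manipulation-free and $0<T\le1$, then $\Pi$ is a CMMV on $[0,T]$ if and only if $E[\sigma_t]$ is a.e. constant on $[0,T]$.*
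3. *Suppose that $\Pi$ takes its values in an open interval $I$ and that $\sigma_t=a(t,\Pi_t)$, with $a\in C^{1,2}([0,1]\times I)$ positive. Then $\Pi$ is manipulation-free if and only if*
$$\partial_ta+\tfrac12a^2\,\partial_{xx}a\ge0\quad\text{on }[0,1]\times I .$$

In the setting of part 3, a time-homogeneous local volatility therefore arises from some flow of information exactly when it is convex. The Bachelier and Black–Scholes models are affine, so they lie on the boundary. The volatility $\sqrt{1+x^2}$ arises and does not give a CMMV. The volatility $x(1-x)$ never arises.

To measure arbitrage in an equilibrium of the $n$-period game, set
$$\mathcal A_n=\max_{q<n}\ E_P\Big[\Big(\min_{e=\pm1}p_{q+1}(u_1,\dots,u_{q-1},e)-p_q\Big)^+\Big].$$
The quantity under the expectation is guaranteed to an observer who buys one share at $p_q$ whenever the next price is sure to be higher, and sells it one period later.

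**Theorem 4.** *Suppose that $H$ is strictly convex and that $\Lambda$ is not affine, as is the case for $U(x)=x$. Let $L$ be nonconstant with values in $[0,1]$, and let $0<s<1$. Suppose that $\mathcal F_t$ is trivial for $t<s$ and equals $\sigma(L)$ for $t\ge s$. There is $c>0$ such that $\mathcal A_n\ge c$ for all large $n$ and every equilibrium. In particular, no equivalent measure makes the price a martingale in the filtration of the orders.*

Opening the market before the shock is thus enough to destroy the martingale measure of [DF17].

**Corollary 5.** *Assume A2 with $H$ strictly convex. Then $\mathcal A_n\to0$ for all data satisfying A1 and all sequences of equilibria if and only if $\Lambda$ is affine.*

Section 5 studies the finite game. Section 6 proves Theorem 1. Its key step is that, in the limit, $L$ is a function of the order flow. This turns weak compactness of strategies into strong compactness of prices. Section 7 proves Theorems 2 and 3. Section 8 proves Theorem 4 and the corollary.

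## 5. Existence and properties of equilibria

**Lemma 6.** *Equilibria exist, and so do prudent equilibria. In each of them, $B$ has law $\lambda_n$ under $Q$.*

*Proof.* Describe $P$ by the functions $\theta\mapsto P(B=\omega\mid\theta)$. The strategies form a convex, weakly compact subset of $L^2(\mu)^{\Omega_n}$. Both payoffs are jointly continuous and linear in $P$, and $g_2$ is convex in $X$. If we impose $\max|X|\le R$, an equilibrium exists by Glicksberg's fixed point theorem [G52]. It satisfies
$$\Lambda\big(E\,U(-\sqrt n|L|-\min X)\big)\le\Lambda(g_1)\le g_2\le E\,H(\sqrt n|L|).$$
The first inequality holds because player 1 can play a fixed minimizer of $X$. The second is Jensen's inequality. The third holds because player 2 can play $0$.

This bounds $\min X$ from below, independently of $R$. Since $X$ has mean zero, it also bounds $\max|X|$. For large $R$ the constraint is slack, and by convexity it can be removed.

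The first order condition of player 2 reads $E_Q[\chi(B)]=0$ whenever $E_{\lambda_n}\chi=0$. Hence $B\sim\lambda_n$ under $Q$. Prudent equilibria are the case $U=H$. ∎

Player 1 may simulate $P$ privately and submit other orders $u'_q$, computed from $u_1,\dots,u_q$, from $\mathcal F_{(q-1)/n}$ and from independent lotteries. This defines a strategy, which we call a *modification* $B'$. We extend $P$ and $Q$ by the same lotteries.

**Lemma 7.** *In a prudent equilibrium, every modification satisfies*
$$E_Q[LB_1'-X(B')]\le E_Q[LB_1-X(B)]=E_Q[LB_1].$$

*Proof.* Let $G'$ be the modified gain. Optimality and convexity give
$$0\ge E_P[H(G')-H(G)]\ge E_P[H'(G)(G'-G)].$$
The equality follows from Lemma 6. ∎

**Lemma 8.** *In a prudent equilibrium, let $M_q=E_Q[L\mid u_1,\dots,u_q]$. Then*
$$|p_q-M_{q-1}|\le|M_q-M_{q-1}|.$$

*Proof.* Fix a history $b$ of length $q-1$ and $e=\pm1$. On the event that the first $q$ orders are $(b,e)$, reverse $u_q$ and change nothing else. Given this event, the later orders are uniform under $Q$. So the conditional mean of $X$ changes by $-2e\,p_q(b)/\sqrt n$, and that of $LB_1$ changes by $-2e\,M_q(b,e)/\sqrt n$.

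Lemma 7 gives $M_q(b,-1)\le p_q(b)\le M_q(b,1)$. The midpoint of this interval is $M_{q-1}(b)$. ∎

## 6. Convergence of the price process

We use the embedding of [D10, DF17]. Let $W$ be a Brownian motion on $[0,\infty)$. Put $\tau_0=0$, and let $\tau_q$ be the first time after $\tau_{q-1}$ at which $W$ has moved by $1/\sqrt n$. The successive moves define a path $W^n$ with law $\lambda_n$.

The durations are i.i.d., with mean $1/n$ and variance $O(n^{-2})$. By Kolmogorov's inequality, $\max_{q\le n}|\tau_q-q/n|\to0$ in probability. Hence $W^n\to W$ uniformly on $[0,1]$, in probability.

Let $\Phi_n$ on $\Omega_n$ and $\Phi$ on $\mathcal W$ be square-integrable maps into a separable Banach space. We say that $\Phi_n\to\Phi$ *strongly* if $\Phi_n(W^n)\to\Phi(W)$ in $L^2$. The next lemma is proved in Annex 10.2.

**Lemma 9.** *Let $R_n\to R$ weakly on $\Theta\times\mathcal W$. Suppose that the first marginals are at most $\kappa\mu$, and that the second marginals have densities bounded in $L^2(\lambda_n)$. Let $\xi:\Theta\to\mathbb R^d$ be Borel and let $\Phi_n\to\Phi$ strongly.*

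*Then the law of $(\theta,\xi,B,\Phi_n)$ under $R_n$ converges to that of $(\theta,\xi,B,\Phi)$ under $R$. Moreover $L^2$, $LB_1$ and $\|\Phi_n\|$ are uniformly integrable along the sequence.*

Fix prudent equilibria $(P_n,X_n)$. By Lemma 6 and Donsker's theorem, $(Q_n)$ is tight. In Sections 6.1–6.3 we work along a subsequence on which $Q_n\to Q$. Under $Q$, the path $B$ has law $\lambda$. Hence
$$\Pi_t=E_Q[L\mid\mathcal B_t]$$
defines a price rule.

### 6.1 The order flow reveals $L$

**Proposition 10.** *We have $L=\Pi_1(B)$, $Q$-almost surely.*

Information still hidden at date $t$ is worth an amount of order $\sqrt{1-t}$. We show that the equilibrium orders after $t$ earn only $o(\sqrt{1-t})$.

*Proof.* Fix $t\in(0,1)$ and an $\mathcal F_t$-measurable $\xi$ with $|\xi|\le1/2$. Fix $N$ with $t'=t(1+1/N)<1$, and a finite partition of $\mathbb R$ into nondegenerate intervals.

Cut the beginning of the game into $N+1$ blocks of $m=\lceil tn/N\rceil$ periods. For $k\le N$, let $\zeta_k$ be the interval containing the increment of $B$ over block $k$, and put $\zeta=(\zeta_1,\dots,\zeta_N)$. Consider the following modification.

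- In block 1, play fair coins.
- In block $k+1$, play a uniform sequence conditioned on its increment lying in $\zeta_k$.
- After block $N+1$, draw a sign $e$ with conditional mean $\xi-E_{Q_n}[\xi\mid\zeta]$. Draw a uniform sequence for the remaining periods, with normalized sum $S$. Play this sequence multiplied by $e\,\mathrm{sign}(S)$, where $\mathrm{sign}(0)=1$.

Under $Q_n$ the original orders are uniform, so the first $N+1$ modified blocks are uniform too. The sign $e$ is fair given $\zeta$ and the lotteries used in these blocks. Hence the last part is uniform and independent of them. Thus $B'\sim\lambda_n$ and $E_{Q_n}X_n(B')=0$.

The last part has increment $e|S|$. Lemma 7 therefore gives
$$E_{Q_n}[LB_1]\ge E_{Q_n}\big[L\,E_{Q_n}[B_{Nm/n}\mid\zeta]\big]+E|S|\;E_{Q_n}\big[L(\xi-E_{Q_n}[\xi\mid\zeta])\big].$$

Let $n\to\infty$. The variable $\zeta$ takes finitely many values, and Gaussian increments do not charge the endpoints of the intervals. By Lemma 9, every term converges to the corresponding term under $Q$, with blocks of length $t/N$. Also $E|S|\to\sqrt{2(1-t')/\pi}$.

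Next refine the partition, and then let $N=2^j\to\infty$. Martingale convergence yields
$$E_Q[L(B_1-B_t)]\ge\sqrt{2(1-t)/\pi}\ E_Q[\xi(L-\Pi_t)].$$
The left side equals $E[(\Pi_1-\Pi_t)(B_1-B_t)]$, which is at most $\sqrt{1-t}\,\|\Pi_1-\Pi_t\|_2$.

Divide by $\sqrt{1-t}$, keep $\xi$ fixed and let $t\uparrow1$. Applying the result to $\pm\xi$ and rescaling, we get $E_Q[\xi(L-\Pi_1)]=0$ for every bounded $\xi$ that is $\mathcal F_t$-measurable for some $t<1$. By A1, such variables approximate $L$ in $L^2(Q)$. Hence
$$E_Q[(L-\Pi_1)^2]=E_Q[L(L-\Pi_1)]=0.\qquad∎$$

### 6.2 Strong convergence of prices

**Proposition 11.** *We have $Z^n\to\Pi$ strongly in $C[0,1]$, and $X_n\to X=\int_0^1\Pi_t\,dB_t$ strongly.*

*Proof.* Let $M^n$ be the martingale of Lemma 8. For bounded continuous $f$ on $\mathcal W$, Jensen's inequality, Lemma 9 and Proposition 10 give
$$\|M^n_n-f\|^2_{L^2(\lambda_n)}\le E_{Q_n}(L-f)^2\longrightarrow E_Q(L-f)^2=\|\Pi_1-f\|^2_{L^2(\lambda)}.$$
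Such functions are dense, and $f(W^n)\to f(W)$ in $L^2$. Hence $M^n_n\to\Pi_1$ strongly.

The conditional expectations of $M^n_n(W^n)$ and $\Pi_1(W)$ at time $\tau_q$ are $M^n_q(W^n)$ and $\Pi_{\tau_q\wedge1}(W)$. By Doob's inequality,
$$\max_q|M^n_q(W^n)-\Pi_{\tau_q\wedge1}(W)|\to0\quad\text{in }L^2.$$
Since $\Pi$ is continuous and $\sup|\Pi|\in L^2$, we may replace $\tau_q\wedge1$ by $q/n$. For the same reason, $\max_q|M^n_q-M^n_{q-1}|\to0$ in $L^2$. Lemma 8 now gives the first claim.

Write $X_n(W^n)=\int_0^\infty\tilde p_s\,dW_s$, where $\tilde p=p_q(W^n)$ on $(\tau_{q-1},\tau_q]$ and $\tilde p=0$ after $\tau_n$. By the first claim,
$$\int_0^\infty(\tilde p_s-\Pi_s\mathbf 1_{s\le1})^2ds\to0\quad\text{in probability}.$$
So $X_n(W^n)\to X(W)$ in probability. The second moments also converge, since
$$E_{\lambda_n}X_n^2=\frac1n\sum_qE_{\lambda_n}p_q^2\to\int_0^1E\Pi_t^2\,dt=EX^2.$$
This gives convergence in $L^2$. ∎

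The density $dP_n/dQ_n$ is proportional to $1/H'(LB_1-X_n)$. By Lemma 9,
$$P_n\to P=\rho\cdot Q,\qquad\text{with }\rho\text{ proportional to }1/H'(\Pi_1B_1-X). \tag{4}$$

### 6.3 The Brownian game

We now set up a continuous-time game of the kind introduced in [D99] and suggested in the conclusion of [DF17].

A law $R$ on $\Theta\times\mathcal W$ with first marginal $\mu$ is *causal* if the conditional law of $B_{\cdot\wedge t}$ given $\theta$ is $\mathcal F_t$-measurable for every $t$. Equivalently,
$$E_R\big[(\xi-E_\mu[\xi\mid\mathcal F_t])\,f(B_{\cdot\wedge t})\big]=0 \tag{5}$$
for all bounded Borel $\xi$ and bounded continuous $f$.

In the *Brownian game*, the maximizer chooses a causal law $R$ whose second marginal has a density in $L^2(\lambda)$. We denote the set of these laws by $\mathcal C$. The minimizer chooses $X'\in L^2(\lambda)$ with mean zero. The payoff is $g(R,X')=E_RH(LB_1-X')$.

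The next lemma is proved in Annex 10.3.

**Lemma 12.** *Every $R\in\mathcal C$ is the weak limit of strategies $R_n$ of the $n$-period games whose second marginals have densities bounded in $L^2(\lambda_n)$.*

**Proposition 13.** *The pair $(P,X)$ is a saddle point of the Brownian game.*

*Proof.* Each $P_n$ satisfies (5), so $P$ does too, by Lemma 9. By (4), $P\in\mathcal C$.

The measure $H'(LB_1-X)\cdot P$ is proportional to $Q$, whose second marginal is $\lambda$. By convexity of $H$, $X$ minimizes $g(P,\cdot)$.

For $R\in\mathcal C$, take $R_n$ from Lemma 12. Then $g_2(R_n,X_n)\le g_2(P_n,X_n)$. Since $H$ is Lipschitz, Lemma 9 gives $g(R,X)\le g(P,X)$. ∎

### 6.4 Uniqueness of the limit

**Lemma 14.** *Let $\Pi$ and $\Pi'$ be any price rules, and let $X=\int_0^1\Pi_t\,dB_t$. Suppose that $(P',X)$ is a saddle point of the Brownian game and that $L=\Pi'_1(B)$, $P'$-almost surely. Then $\Pi'=\Pi$, and $\Pi$ is manipulation-free.*

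*Proof.* Let $Q'$ be the probability proportional to $H'(LB_1-X)\cdot P'$. By the minimizer's first order condition, its second marginal is $\lambda$. The second marginal of $P'$ is therefore at most $\kappa\lambda$.

Take a trading program $h$, and let $\mathsf T(B,\cdot)$ be the conditional law of $Y=B+h$ given $B$. The increments of $B$ after $t$ are independent of $(B,h)$ up to $t$. So the law of $Y_{\cdot\wedge t}$ under $\mathsf T(B,\cdot)$ depends only on $B_{\cdot\wedge t}$.

Extend $P'$ and $Q'$ by drawing $Y$ according to $\mathsf T(B,\cdot)$. The law of $(\theta,Y)$ under $P'$ then belongs to $\mathcal C$. As in Lemma 7,
$$E_{Q'}[LY_1-X(Y)]\le E_{Q'}[LB_1].$$
Under $Q'$, the pair $(B,Y)$ has its original law and $L=\Pi'_1(B)$. By (2),
$$E\int_0^1\big(\Pi_t(B+h)-\Pi'_t(B)\big)\,dh_t\ge0. \tag{6}$$

We finish with Minty's argument from monotone operator theory. Take $\dot h_t=\delta\,\mathrm{sign}(\Pi'_t-\Pi_t)$, divide (6) by $\delta$ and let $\delta\downarrow0$. By Annex 10.1, $\Pi(B+h)\to\Pi(B)$ in $L^1$, uniformly in time. We obtain $-E\int_0^1|\Pi_t-\Pi'_t|\,dt\ge0$. So $\Pi'=\Pi$, and (6) becomes (1). ∎

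*Proof of Theorem 1.* Let $(P,X,\Pi)$ and $(P',X',\Pi')$ be two subsequential limits, possibly of different sequences of prudent equilibria. Saddle points are interchangeable, so $(P',X)$ is a saddle point. By Proposition 10 and Lemma 14, $\Pi'=\Pi$ and this rule is manipulation-free.

Proposition 11 thus holds along the whole sequence. Both convergence statements follow from Lemma 9, Proposition 10 and (4). ∎

**Remark.** Suppose that $L$ is $\mathcal F_0$-measurable. Given $L$, one can draw a path $Y$ which has law $\lambda$ under $Q$, with $L$ a nondecreasing function of $Y_1$. As in Lemma 7, $E_Q[LY_1]\le E_Q[LB_1]$. So $(L,B_1)$ has maximal covariance and is comonotone, and $\Pi$ is a CMMV. This recovers the limit theorem of [DF17].

## 7. The class of limit prices

### 7.1 Proof of Theorem 2

Let $\Pi$ be manipulation-free. Take $\Theta=\mathcal W$, $\mu=\lambda$, $\mathcal F_t=\mathcal B_t$, $L=\Pi_1(\theta)$ and $U(x)=H(x)=x$. Let $(\hat P,\hat X,\hat\Pi)$ be a limit from Section 6. Under $\hat P$, both $\theta$ and $B$ have law $\lambda$.

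Let $P'$ be the law of $(\theta,\theta)$. It earns $E_\lambda[\Pi_1B_1]$ against every strategy of the minimizer. It suffices to prove that
$$E_{\hat P}[LB_1]\le E_\lambda[\Pi_1B_1]. \tag{7}$$
Indeed, $(P',\hat X)$ is then a saddle point, and Lemma 14 gives $\hat\Pi=\Pi$. To prove (7), we imitate $\hat P$ by trading programs that preserve Wiener measure.

Let $N=2^j$ and $\eta=1/N$. Denote by $\Delta_k$ and $\beta_k$ the increments of $\theta$ and $B$ on $[(k-1)\eta,k\eta]$. By causality, $(\Delta_i,\beta_i)_{i\le k}$ is independent of $(\Delta_i)_{i>k}$ under $\hat P$.

Take a Brownian motion $W$, together with independent lotteries known at date $0$. By successive sampling, we can reproduce the law of $(\Delta,\beta)$ so that $\Delta$ consists of the increments of $W$, and $\beta_k$ is a function of $\Delta_1,\dots,\Delta_k$ and the lotteries. Add an independent $\beta_0\sim\mathcal N(0,\eta)$, known at date $0$.

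On the $k$-th interval, write $w_s=W_{(k-1)\eta+s}-W_{(k-1)\eta}$ for $0\le s\le\eta$. We use the transformation of Jeulin and Yor [JY90]:
$$\hat w_s=w_s-\int_0^s\frac{w_r}{r}\,dr .$$
A covariance computation shows that $\hat w$ is a Brownian motion in its own filtration, independent of $w_\eta=\Delta_k$. Define $Y$ by $Y_0=0$ and
$$Y_{(k-1)\eta+s}-Y_{(k-1)\eta}=\frac s\eta\,\beta_{k-1}+(\eta-s)\int_0^s\frac{d\hat w_r}{\eta-r}.$$

The last terms are independent Brownian bridges, jointly independent of $\Delta$ and the lotteries. The variables $\beta_0,\dots,\beta_{N-1}$ are i.i.d. $\mathcal N(0,\eta)$. Hence $Y$ has law $\lambda$.

The process $h=Y-W$ is adapted, and on the $k$-th interval
$$\dot h=\frac{\beta_{k-1}}\eta-\frac{w_s}s-\int_0^s\frac{d\hat w_r}{\eta-r},\qquad \|\dot h\|_2\le\eta^{-1/2}+s^{-1/2}+(\eta-s)^{-1/2}.$$
This bound is integrable in $s$, so $h$ is a trading program.

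Since $Y\sim\lambda$, the first expectation in (2) is zero. So (1) gives $E[\Pi_1(W)Y_1]\le E[\Pi_1(W)W_1]$. Finally $Y_1=\beta_0+\dots+\beta_{N-1}$, and therefore
$$E[\Pi_1(W)Y_1]=E_{\hat P}\big[E[L\mid\Delta]\,B_{1-\eta}\big]\xrightarrow[j\to\infty]{}E_{\hat P}[LB_1].$$
This proves (7). ∎

### 7.2 Proof of Theorem 3

*Part 1.* Fix $s$, an event $A\in\mathcal B_s$, and a Lipschitz function $k$ vanishing on $[0,s]$. Put $m_r=E[\mathbf 1_A\sigma_r]$. The Cameron–Martin formula and Itô's isometry give, uniformly in $t$,
$$E\big[\mathbf 1_A(\Pi_t(B+\delta k)-\Pi_t(B))\big]=\delta\int_0^tm_r\dot k_r\,dr+O(\delta^2).$$
For $h=\delta\mathbf 1_Ak$, the left side of (1) is therefore
$$\delta^2\int_s^1m_r\,\dot k_r\,(k_1-k_r)\,dr+O(\delta^3). \tag{8}$$
Writing $j=k_1-k$, we get $\int_s^1m_r\,j_r\,j'_r\,dr\le0$ for every Lipschitz $j$ on $[s,1]$ with $j_1=0$.

Let $s<t$ be Lebesgue points in $(0,1)$ of the map $r\mapsto\sigma_r\in L^2(\lambda)$. Almost every date is such a point. We use two piecewise affine functions $j$ and let $\eta\downarrow0$.

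- If $j$ falls from $1$ to $0$ on $[s,s+\eta]$ and stays there, we get $m_s\ge0$.
- If $j$ rises from $0$ to $1$ on $[s,s+\eta]$, returns to $0$ on $[t,t+\eta]$ and is constant elsewhere, we get $m_s\le m_t$.

As $A\in\mathcal B_s$ is arbitrary, $0\le\sigma_s\le E[\sigma_t\mid\mathcal B_s]$.

*Part 2.* If $\Pi_T$ is a function of $B_T$, then for $t\le T$,
$$\int_0^tE\sigma_r\,dr=E[\Pi_TB_t]=\frac tT\,E[\Pi_TB_T].$$
So $E\sigma_t$ is a.e. constant.

Conversely, assume that $E\sigma_r$ is a.e. constant on $[0,T]$, and fix $0<t<T$. Take a grid $0<t_1<\dots<t_d=t$. Let $k$ be continuous and piecewise affine on this grid, with $k_0=0$ and $k=0$ on $[t,1]$. Let $b$ be a smooth compactly supported function of $(B_{t_1},\dots,B_{t_d})$, and let $\partial_kb$ be its derivative in the direction $k$. Consider the program
$$\dot h=\delta\dot k\ \text{ on }[0,t],\qquad \dot h=\delta\,b(B+\delta k)\ \text{ on }(t,1].$$

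Since $\int k\dot k=0$, formula (8) shows that $[0,t]$ contributes $O(\delta^3)$ to (1). By Girsanov's theorem, the density of the law of $B+h$ is the stochastic exponential of $\delta\int(\dot k+b\mathbf 1_{(t,1]})\,dB$. For $r>t$ this gives
$$E[(\Pi_rb)(B+h)]=E[\Pi_rb]+\delta E\Big[\Pi_rb\Big(\int_0^t\dot k\,dB+b\,(B_r-B_t)\Big)\Big]+O(\delta^2).$$
On the other hand,
$$E[\Pi_r(B)\,b(B+\delta k)]=E[\Pi_rb]+\delta E[\Pi_r\,\partial_kb]+O(\delta^2).$$
The coefficient of $\delta^2$ in (1) is nonnegative, so
$$(1-t)\,E\Big[\Pi_t\Big(b\int_0^t\dot k\,dB-\partial_kb\Big)\Big]+\int_t^1E[b^2\,\Pi_r(B_r-B_t)]\,dr\ge0 .$$
The first term is linear in $b$ and the second is quadratic. Hence the first term vanishes.

Let $\gamma$ be the density of $(B_{t_1},\dots,B_{t_d})$, and let $\varphi$ be the conditional expectation of $\Pi_t$ given this vector. We have shown that $\int\varphi\,\partial_k(b\gamma)\,dx=0$ for every test function $b$ and every direction $k$ whose last coordinate is zero. So $\varphi$ depends only on the last coordinate. Refining the grid, we find $\Pi_t=f(B_t,t)$.

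This holds for all $t<T$. By the martingale property, $f$ is a smooth solution of the backward heat equation, and $\sigma_t=\partial_xf(B_t,t)$. By part 1, $f$ is nondecreasing in $x$.

As $t\uparrow T$, the quantile functions of $\Pi_t$ converge to that of $\Pi_T$ at its continuity points. So $f(\cdot,t)$ converges in the same sense to a nondecreasing $f(\cdot,T)$, and $\Pi_T=f(B_T,T)$.

*Part 3.* Put $D=\partial_ta+\frac12a^2\partial_{xx}a$. If $\Pi$ is manipulation-free, $a(t,\Pi_t)$ is a submartingale on a dense set of dates. By continuity and backward submartingale convergence, it is one on $[0,1)$. Its drift $D(t,\Pi_t)$ is thus nonnegative. Since $a>0$, the law of $\Pi_t$ has full support in $I$ for $t>0$. Hence $D\ge0$.

Conversely, suppose $D\ge0$, and let $h$ be a trading program. Put $x_t=\Pi_t(B)$ and $z_t=\Pi_t(B+h)$, so that $dx=a(t,x)\,dB$ and $dz=a(t,z)(dB+dh)$. We use a function familiar from Kyle's model (see [CCD11]):
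$$J(t,x,z)=\int_z^x\frac{x-r}{a(t,r)}\,dr\ \ge0 .$$
Itô's formula gives, up to a local martingale,
$$dJ(t,x_t,z_t)=(z_t-x_t)\,dh_t-\Big(\int_{z_t}^{x_t}(x_t-r)\frac{D(t,r)}{a(t,r)^2}\,dr\Big)dt .$$
The inner integral is nonnegative, and $J$ starts from $0$. So $E\int_0^{\tau}(z-x)\,dh\ge0$ along a localizing sequence of stopping times $\tau$. By Annex 10.1, $\sup_t|\int_0^t(z-x)\,dh|$ is integrable. Dominated convergence gives (1). ∎

**Remark.** Part 1 reflects the fact that the trader can always postpone the use of his information. Collin-Dufresne and Fos [CF16] obtain a submartingale price impact for a related reason, in a Kyle model with random noise volume.

## 8. Arbitrage after a late shock

We prove Theorem 4. The argument compares the two players' positions just before the shock. Player 1 must be indifferent between all inventories. Player 2 strictly dislikes large ones. The slope of her continuation loss then appears as a predictable jump of the price.

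Fix an equilibrium $(P,X)$. Below, $C$ denotes positive constants that depend neither on $n$ nor on the equilibrium.

Player 1 is uninformed during the first $m=\lceil sn\rceil$ periods. Put $r=n-m$, and write a sequence of orders as $(a,v)\in\{\pm1\}^m\times\{\pm1\}^r$. Let $y(a)$ and $S(v)$ be the corresponding sums divided by $\sqrt n$. Define
$$\phi_a(\ell)=\max_v\big[\ell\,(y(a)+S(v))-X(a,v)\big].$$
We abbreviate $\phi_a(L)$ to $\phi_a$. Expectations without a subscript are taken under $\mu$.

By Lemma 6, every $(a,v)$ has positive probability. Under $P$, $a$ is independent of $L$. The optimality of player 1 therefore gives
$$G=\phi_a\ \text{ a.s.},\qquad E\,U(\phi_a)=g_1\ \text{ for every }a. \tag{9}$$

Let $P_a$ and $Q_a$ be the conditional laws given $a$. Under $Q_a$, the sequence $v$ is uniform. Moreover $dQ_a/dP_a=H'(\phi_a)/c_a$, where $c_a=E\,H'(\phi_a)\in[\epsilon,K]$. Set
$$w(a)=E\,H(\phi_a),\qquad M(a)=E_{Q_a}[L].$$

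**Lemma 15.** *We have $\|\phi_a\|_2\le C(1+|y(a)|)$ and*
$$|y(a)|/C-C\le w(a)\le C(1+|y(a)|).$$

*Proof.* Since $E_{\lambda_n}[|B_1|+X]\le1$, some path guarantees $G\ge-1$. So $g_1\ge U(-1)$. Since player 2 can play $0$,
$$\Lambda(g_1)\le g_2\le E_PH(LB_1)\le H(0)+K\sqrt\kappa.$$
Hence $|g_1|\le C$.

Under $P_a$, the number $S$ is a subgradient at $L$ of the convex function $\phi_a(\ell)-y(a)\ell$, and $E_{P_a}S^2\le\kappa$. For an independent copy $(\tilde L,\tilde S)$,
$$|\phi_a(L)-\phi_a(\tilde L)-y(a)(L-\tilde L)|\le|S|+|\tilde S| .$$
As $U$ is bi-Lipschitz and $U(\phi_a)$ has mean $g_1$, this gives both upper bounds. As $L$ is nonconstant, it also gives $E|U(\phi_a)|\ge|y(a)|/C-C$.

Finally, $\Lambda$ is convex and not affine. So $\Lambda(x)\ge\alpha x+\alpha'|x|-C$ for some $\alpha$ and some $\alpha'>0$. The lower bound follows from $w(a)=E\Lambda(U(\phi_a))$. ∎

For two histories $a,a'$, put $\delta=\phi_{a'}-\phi_a$ and $D(v)=X(a,v)-X(a',v)$. By (9) and the definition of $\phi$,
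$$\begin{aligned}\delta&\le L\,(y(a')-y(a))+D(v)\quad Q_{a'}\text{-a.s.},\\ \delta&\ge L\,(y(a')-y(a))+D(v)\quad Q_a\text{-a.s.}\end{aligned} \tag{10}$$

**Lemma 16.** *The number $w(a)$ depends only on $y(a)$. For each fixed $R$, we have $M(a')-M(a)\to0$ as $n\to\infty$, uniformly over equilibria and over pairs with $|y(a)|\le R$ and $|y(a')-y(a)|\le2/\sqrt n$.*

*Proof.* Let $d=|y(a')-y(a)|$. Exchanging the two histories if necessary, assume $c_{a'}\le c_a$. Since $v$ has the same law under $Q_a$ and $Q_{a'}$, (10) gives $E_{Q_{a'}}\delta^+\le E_{Q_a}\delta^++2d$. Multiplying by $c_{a'}$, we get
$$E\big[\delta^+\big(H'(\phi_a+\delta^+)-H'(\phi_a)\big)\big]\le2Kd. \tag{11}$$
Also, (9) gives $E\delta^-\le\kappa E\delta^+$. If $d=0$, the strict monotonicity of $H'$ forces $\delta=0$ almost surely. This proves the first claim.

For the second, fix $\eta,T>0$, and let $\iota>0$ be the minimum of $H'(x+\eta)-H'(x)$ over $|x|\le T$. By (11),
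$$\mu(\delta>\eta)\le\frac{2Kd}{\eta\,\iota}+\frac{\|\phi_a\|_2^2}{T^2}.$$
By Lemma 15, $\phi_a$ and $\delta$ are bounded in $L^2$. Thus $\delta^+\to0$ in probability, and then $E|\delta|\to0$, uniformly. The claim follows because $M(a)=E[LH'(\phi_a)]/c_a$, and $H'$ is bounded and uniformly continuous. ∎

**Lemma 17.** *We have $|p_{m+1}(a)-M(a)|\le1/\sqrt r$.*

*Proof.* Every $v$ is played after $a$ with positive probability. So $X(a,v)$ depends on $v$ only through $S(v)$. For $q>m$, put
$$\nabla_q=\frac{\sqrt n}2\big(X|_{u_q=1}-X|_{u_q=-1}\big).$$
By symmetry and (3), $E_{Q_a}\nabla_q=p_{m+1}(a)$. Also $E_{Q_a}[u_q\nabla_q]=0$.

Reversing $u_q$ cannot increase the gain, so $u_q(L-\nabla_q)\ge0$ almost surely. Hence
$$|M(a)-p_{m+1}(a)|\le E_{Q_a}|L-\nabla_q|=E_{Q_a}[u_qL].$$
Average over $q>m$ and use $E_{Q_a}|\sum_{q>m}u_q|\le\sqrt r$. ∎

*Proof of Theorem 4.* Let $b$ be a history of length $m-1$, with normalized sum $z$. Take $a=(b,-1)$ and $a'=(b,1)$. The uniform mean of $D(v)$ is $-2p_m(b)/\sqrt n$. Convexity of $H$ and (10) give
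$$w(a')-w(a)\le c_{a'}E_{Q_{a'}}\delta\le\frac{2c_{a'}}{\sqrt n}\big(M(b,1)-p_m(b)\big).$$
Viewing $w$ as a function of $y$, we obtain
$$\big(M(b,1)-p_m(b)\big)^+\ge\frac{\sqrt n}{2K}\Big(w\big(z+\tfrac1{\sqrt n}\big)-w\big(z-\tfrac1{\sqrt n}\big)\Big)^+. \tag{12}$$

By Lemma 15, there is a fixed $R$ such that, for large $n$, there are attainable inventories $-1\le y_0<y_1\le R$ with $w(y_1)-w(y_0)\ge1$. By Lemma 6 and the local limit theorem, each attainable $z\in[-R,R]$ has $P$-probability at least $c'/\sqrt n$, for a fixed $c'>0$. Summing (12) over the values of $z$ between $y_0$ and $y_1$ gives
$$E_P\big[(M(b,1)-p_m(b))^+\,\mathbf 1_{|z|\le R}\big]\ge\frac{c'}{2K}.$$

By Lemmas 16 and 17, both $p_{m+1}(b,1)$ and $p_{m+1}(b,-1)$ differ from $M(b,1)$ by $o(1)$, uniformly on $\{|z|\le R\}$. So $\mathcal A_n\ge c'/(4K)$ for large $n$.

In particular, after some history of positive probability, the price is sure to rise. This excludes an equivalent martingale measure. ∎

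*Proof of Corollary 5.* If $\Lambda$ is affine, all equilibria are prudent. The strong convergence of $Z^n$ to a continuous process gives
$$\mathcal A_n\le\kappa\,E_{\lambda_n}\max_q|p_{q+1}-p_q|\to0.$$
If $\Lambda$ is not affine, apply Lemma 6 and Theorem 4. ∎

## 9. Conclusion

Theorems 1 and 2 identify the class that replaces the CMMV when private information keeps arriving and the market maker is prudent. Its two defining properties, the martingale property and the absence of manipulation, are usually assumed in finance. Here they follow from equilibrium, and nothing else is required. Within this class, choosing a CMMV amounts to assuming that the risk-neutral expectation of the absolute volatility is constant in time.

Theorem 4 explains the martingale measure of [DF17]. It comes from the zero-sum structure created by a single initial shock, and it can disappear when that structure is lost.

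Three questions remain open. We have only treated reduced equilibria of the posted-price mechanism. We have not identified the limit of non-prudent equilibria for a general flow. Finally, Theorem 2 uses a risk-neutral market maker, and we do not know which manipulation-free rules arise for a given strictly convex $H$.

## 10. Annexes

### 10.1 Trading programs

Let $\Pi$ be a price rule and $X_t=\int_0^t\Pi_s\,dB_s$. Let $Y=B+h$ for a trading program $h$. Both $\sup|\Pi|$ and $\sup|X|$ belong to $L^2(\lambda)$. By the Cauchy–Schwarz inequality, they are integrable when evaluated at $Y$.

The Riemann sums defining $X_t$ converge in probability under $\lambda$, hence also under the law of $Y$. Therefore
$$X_t(Y)=\int_0^t\Pi_s(Y)\,dB_s+\int_0^t\Pi_s(Y)\,dh_s .$$
By the Burkholder–Davis–Gundy inequality, the first integral is a martingale with integrable supremum. So the second integral has an integrable supremum, and the first identity in (2) follows.

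The integral $\int_0^t\Pi_s(B)\,dh_s$ is dominated by the product of $\sup|\Pi(B)|$ and the total variation of $h$, which is integrable. Since $\Pi(B)$ is a martingale of the given filtration, the second identity follows from Fubini's theorem.

If $h$ is adapted and $|\dot h|\le\delta$, Girsanov's theorem shows that the law of $B+h$ has a density of $L^2(\lambda)$-norm at most $e^{\delta^2/2}$. So $h$ is a trading program. Approximating $\Pi$ in $L^2(\lambda;C[0,1])$ by bounded continuous maps, we deduce that $E\sup_t|\Pi_t(B+h)-\Pi_t(B)|\to0$ as $\delta\to0$.

### 10.2 Proof of Lemma 9

Let $C$ bound the $L^2$ norms of the densities. Testing against bounded continuous functions shows that the first marginal of $R$ is at most $\kappa\mu$, and that its second marginal has a density of $L^2(\lambda)$-norm at most $C$.

Fix $\delta>0$. By Lusin's theorem, there is a continuous $\xi'$ with $\mu(\xi\ne\xi')\le\delta$. There is also a bounded continuous $f$ with $\|\Phi-f\|_{L^2(\lambda)}<\delta$. By strong convergence, $\|\Phi_n-f\|_{L^2(\lambda_n)}<\delta$ for large $n$. Then
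$$R_n(\xi\ne\xi')\le\kappa\delta,\qquad E_{R_n}\|\Phi_n-f\|\le C\delta,$$
and the same bounds hold for $R$ and $\Phi$.

The law of $(\theta,\xi',B,f)$ converges. Since $\delta$ is arbitrary, we get the convergence in law and the uniform integrability of $\|\Phi_n\|$.

The bound on the first marginals makes $L^2$ uniformly integrable. By the Cauchy–Schwarz inequality, every moment of $B_1$ under $R_n$ is bounded. So $LB_1$ is bounded in $L^{3/2}$. ∎

### 10.3 Proof of Lemma 12

Fix $N$, and use $N$ blocks of $m=\lfloor n/N\rfloor$ periods. From a path $B$ and independent lotteries, build a walk $\hat B\in\Omega_n$ as follows.

In block 1, and after block $N$, use fair coins. For $1\le k<N$, obtain the increment over block $k+1$ from $B_{km/n}-B_{(k-1)m/n}$. To do so, apply the nondecreasing map that sends $\mathcal N(0,m/n)$ to the law of a block increment under $\lambda_n$. Arrange the orders within the block uniformly, given their sum.

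The first $q$ orders depend on $B$ only up to date $(q-1)/n$. Since $R$ is causal, the law $R_n$ of $(\theta,\hat B)$, when $(\theta,B)\sim R$, is a strategy.

If $B\sim\lambda$, then $\hat B\sim\lambda_n$. For fixed $N$ and $k<N$, the central limit theorem gives
$$\hat B_{(k+1)m/n}-\hat B_{m/n}-B_{km/n}\to0\quad\text{in probability}.$$
The laws $\lambda_n$ are tight, so the oscillations of both paths over intervals of length $2/N$ are small in probability when $N$ is large. If $N=N(n)$ tends to infinity slowly enough, then $\|\hat B-B\|_\infty\to0$ in probability.

This remains true when $B$ has a density $\rho$ with respect to $\lambda$. Hence $R_n\to R$. The density of $\hat B$ with respect to $\lambda_n$ is then $E[\rho(B)\mid\hat B]$, computed with $B\sim\lambda$. Its $L^2$ norm is at most $\|\rho\|_2$. ∎
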